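# Before Taking the Trace: Tight Continuity Bounds for the Entropy Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The von Neumann entropy is the trace of the operator $\eta(\rho)=-\rho\log\rho$. We ask whether its optimal continuity bounds already hold for this operator. In finite dimensions they do: Audenaert's bound holds, in its whole range, for $\operatorname{Tr}M\eta(\rho)$ with any weight $0\le M\le 1$. Under an energy constraint by any Hamiltonian satisfying the Gibbs hypothesis, the optimal bound for the entropy likewise holds for every such weight, provided the bound $\varepsilon$ on the trace distance satisfies $\varepsilon\le 1/20$ or $\varepsilon\ge 1-e^{-2}$. We also prove $\|\eta(A)-\eta(B)\|_1\le\operatorname{Tr}\eta(|A-B|)$ for positive contractions at generalized trace distance at most $e^{-2}$, and show that this threshold is optimal.

## I. Introduction

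The modulus of continuity of the von Neumann entropy $S$ is known exactly. Let $\rho,\sigma$ be states at trace distance at most $\varepsilon$, and let $h$ be the binary entropy. In dimension $d$, Audenaert [2] sharpened Fannes' inequality [1] to

$$|S(\rho)-S(\sigma)|\le h(\varepsilon)+\varepsilon\log(d-1),\qquad \varepsilon\le 1-1/d. \tag{1.1}$$

For states of mean photon number at most $E$, Becker, Datta and Jabbour [4] sharpened Winter's bound [3] to

$$|S(\rho)-S(\sigma)|\le h(\varepsilon)+E\,h(\varepsilon/E),\qquad \varepsilon\le E/(E+1). \tag{1.2}$$

With Shirokov they later treated all Hamiltonians satisfying the Gibbs hypothesis, at all distances [5].

The article [4] also contains an estimate of another kind. Its Theorem 7 uses the theory of Aleksandrov and Peller [6] to control the operator $f(\rho)-f(\sigma)$ in trace norm. For $f=\eta$ and the number operator, it yields only a fractional power of $\varepsilon$. The gap between the two estimates suggests a question that seems not to have been raised:

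*Do the tight bounds depend on cancellations inside the trace, or do they hold for the operators $\eta(\rho)$ and $\eta(\sigma)$ themselves?*

These operators have different traces, so we compare them in the generalized trace distance [8],

$$T(A,B):=\tfrac12\|A-B\|_1+\tfrac12|\operatorname{Tr}(A-B)|=\sup_{0\le M\le1}|\operatorname{Tr}M(A-B)|.$$

On states, $T$ is the usual trace distance. A bound on $T(\eta(\rho),\eta(\sigma))$ is a simultaneous continuity bound for all the weighted entropies $\operatorname{Tr}M\eta(\rho)$ of Suhov and Zohren [7] with $0\le M\le1$. The choice $M=1$ gives back $S$.

The original proofs of (1.1) and (1.2) pass from the states to their spectra. This step is unavailable here. The states $uu^*\otimes \mathbb 1_r/r$ and $u'u'^*\otimes \mathbb 1_r/r$ have the same spectrum, yet $T(\eta(\rho),\eta(\sigma))=T(\rho,\sigma)\log r$ for this pair.

**Trace norm.** For non-negative operator monotone $f$, Ando [9] proved $\|f(A)-f(B)\|_1\le\operatorname{Tr}f(|A-B|)$, extending the result for fractional powers in [10]. The function $\eta$ is not monotone. It satisfies the scalar inequality on $[0,1]$ for differences up to $1/2$ [11, proof of Theorem 17.3.3]. We show that the inequality survives for operators, with the smaller optimal threshold $e^{-2}$.

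**Weighted entropies.** We show that (1.1) holds unchanged for $T(\eta(\rho),\eta(\sigma))$. So do (1.2) and the bound of [5] when $\varepsilon\le1/20$ or $\varepsilon\ge1-e^{-2}$. For the number operator at intermediate distances, we obtain (1.2) only with $E+\varepsilon$ in place of $E$ on the right-hand side.

We compare $A$ and $B$ through their common upper bound $B+(A-B)_+$, as in [3], [9]. The closest earlier result is the scalar inequality of [12], which bounds $S(\rho)-S(\sigma)$ in terms of the Jordan decomposition of $\rho-\sigma$. We add two ingredients: estimates on how far $\eta$ fails to be operator monotone, and a Schur complement argument that removes the top eigenvector of $\rho$.

**Summary of the results and layout.**

- *Positive perturbations:* Section III-A contains the basic estimates.
- *Fannes' inequality:* Theorem 1 in Section III-B is the trace-norm inequality.
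- *Audenaert's inequality:* Theorem 2 in Section III-C is the operator form of (1.1).
- *Energy constraints:* Theorem 3 in Section III-D is a Fano-type bound in terms of the spectrum of $\rho$, valid in the two ranges of $\varepsilon$ above. It gives the tight energy-constrained bound of Theorem 4.

## II. Mathematical preliminaries

**Notation.** Logarithms are natural, $\eta(x)=-x\log x$ for $x\geq0$, and $h(x)=\eta(x)+\eta(1-x)$. The Shannon entropy of a probability vector $y$ is $H(y)$. Hilbert spaces are separable. The eigenvalues of $\rho$ are $p_0\ge p_1\ge\cdots$.

For compact self-adjoint $X$, we write $X_\pm$ for the positive and negative parts. The quantity $\operatorname{Tr}X_+$ is the supremum of $\operatorname{Tr}PX$ over finite-rank projections $P$. It is therefore monotone, subadditive and lower semicontinuous in $X$. Moreover $T(A,B)=\max_\pm\operatorname{Tr}(A-B)_\pm$.

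We use the reciprocal logarithmic mean

$$L(a,b):=\int_0^\infty\frac{dt}{(a+t)(b+t)}=\frac{\log(a/b)}{a-b},\qquad \frac2{a+b}\le L(a,b)\le\frac1{\sqrt{ab}}.$$

It decreases in each variable, and $aL(a,b)$ is read as $0$ at $a=0$.

### A. Energy constraints

A Hamiltonian $\hat H$ always has eigenvalues $0=E_0\le E_1\le\cdots$ and satisfies the Gibbs hypothesis: $\operatorname{Tr}e^{-\beta\hat H}<\infty$ for all $\beta>0$. For $E>0$, let $F(E)$ be the maximal entropy at mean energy at most $E$. Let $\Omega(\varepsilon,E)$ be the supremum of $|S(\rho)-S(\sigma)|$ over states of mean energy at most $E$ with $T(\rho,\sigma)\le\varepsilon$. By [5, Corollary 1],

$$\Omega(\varepsilon,E)=\begin{cases}h(\varepsilon)+\varepsilon F_+(E/\varepsilon),&\varepsilon\le1-1/Z(E),\\ F(E),&\text{otherwise.}\end{cases}$$

Here $Z(E)$ is the partition function of the Gibbs state of energy $E$, and $F_+$ is the analogue of $F$ for the spectrum $E_1,E_2,\dots$. For the number operator $\hat N$, the first line is the right-hand side of (1.2).

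### B. Analytical background

We use two consequences of the min–max principle without further comment. The $k$-th eigenvalue of $(A-B)_+$ is at most that of $A$ when $A,B\ge0$. Also, $\sum_kE_kp_k\le\operatorname{Tr}\hat H\rho$.

For positive definite matrices $P,P'$ and rectangular matrices $Y,Z$, the operator Schwarz inequality [14] states that

$$(Y+Z)(P+P')^{-1}(Y+Z)^*\le YP^{-1}Y^*+ZP'^{-1}Z^*. \tag{2.1}$$

**Lemma II.1.** *Let $B\ge0$ be a matrix and $X$ a rectangular matrix. Put $Z_t=B(B+t)^{-1}X$ and $K_t=X^*Z_t$, so that $0\le K_t\le X^*X$. Then*

$$\eta(B+XX^*)-\eta(B)=\int_0^\infty\Big[(X-Z_t)(t+X^*X-K_t)^{-1}(X-Z_t)^*-\frac{XX^*}{1+t}\Big]dt. \tag{2.2}$$

*Proof.* We have $\eta(y)=\int_0^\infty\big(1-\frac t{y+t}-\frac y{1+t}\big)dt$. With $G=(B+t)^{-1}$, the Woodbury identity gives

$$t\big[G-(B+XX^*+t)^{-1}\big]=(tGX)(t+tX^*GX)^{-1}(tGX)^*,$$

and $tGX=X-Z_t$. ∎

**Lemma II.2.** *Let $\rho,\sigma$ be states with $T(\rho,\sigma)\le\varepsilon$, where $\varepsilon>0$. There are finite-rank states $\rho_n,\sigma_n$ with $T(\rho_n,\sigma_n)\le\varepsilon$ and $p_k(\rho_n)\le p_k(\rho)$ for $k\ge1$, such that*

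$$\operatorname{Tr}(\eta(\rho)-\eta(\sigma))_+\le\liminf_n\operatorname{Tr}(\eta(\rho_n)-\eta(\sigma_n))_+.$$

*Proof.* Obtain $\rho_n$ and $\tilde\sigma_n$ from $\rho$ and $\sigma$ by moving all eigenvalues of index above $n$ onto the top eigenvector. Set $\sigma_n=(1-c_n)\rho_n+c_n\tilde\sigma_n$, where $c_n=\min\{1,\varepsilon/T(\rho_n,\tilde\sigma_n)\}\to1$. Then $\eta(\rho_n)\to\eta(\rho)$ and $\eta(\sigma_n)\to\eta(\sigma)$ in operator norm, and lower semicontinuity applies. ∎

## III. Main results

### A. Positive perturbations

**Lemma III.1.** *Let $B,\Gamma\ge0$ be matrices with $\operatorname{Tr}\Gamma<1$, and let $D=\eta(B+\Gamma)-\eta(B)$. Then*

$$\operatorname{Tr}D_-\le\operatorname{Tr}B\Gamma(1-\Gamma)^{-1}, \tag{3.1}$$

$$\operatorname{Tr}D_-\le-\|B\|\log(1-\operatorname{Tr}\Gamma). \tag{3.2}$$

*If $\Gamma=\gamma xx^*$ with $\gamma>0$ and $\|x\|=1$, then for $j=1,2$,*

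$$\operatorname{Tr}D+j\operatorname{Tr}D_-\le\eta(\gamma)+\gamma\Big\langle x,B\Big(\frac j{1-\gamma}-L(B,\gamma)\Big)x\Big\rangle. \tag{3.3}$$

The left-hand side of (3.3) is $\operatorname{Tr}D_+$ for $j=1$ and $\|D\|_1$ for $j=2$.

*Proof.* Take $X=\Gamma^{1/2}$ in (2.2). Apply (2.1) with $Y=X-Z_t$, $Z=Z_t$, $P=t+\Gamma-K_t$ and $P'=1-\Gamma+K_t$. Since $P+P'=1+t$,

$$D\ge-\int_0^\infty Z_t(1-\Gamma+K_t)^{-1}Z_t^*\,dt.$$

Dropping $K_t$ and using $\int_0^\infty B^2(B+t)^{-2}dt=B$ gives (3.1).

For (3.2), let $b=\|B\|$ and $c_t=b/(b+t)$. Then $Z_t^*Z_t\le c_tK_t$ and $K_t\le c_t\Gamma$. The function

$$K\mapsto\operatorname{Tr}(1-\Gamma+K)^{-1}K=\operatorname{Tr}\big[1-(1-\Gamma+K)^{-1}(1-\Gamma)\big]$$

is increasing. If $\gamma_k$ are the eigenvalues of $\Gamma$, it follows that

$$\operatorname{Tr}D_-\le\sum_k\int_0^\infty\frac{c_t^2\gamma_k\,dt}{1-\gamma_k+c_t\gamma_k}=-b\sum_k\log(1-\gamma_k)\le-b\log(1-\operatorname{Tr}\Gamma).$$

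For (3.3), we use $\eta(y)+y=\int_0^\infty\big[\log(1+y/t)-y/(1+t)\big]dt$ and the formula for the determinant of a rank-one update. With $k_t=\langle x,B(B+t)^{-1}x\rangle$, they give

$$\operatorname{Tr}D-\eta(\gamma)=\int_0^\infty\log\Big(1-\frac{\gamma k_t}{t+\gamma}\Big)dt\le-\gamma\langle x,BL(B,\gamma)x\rangle.$$

Adding $j$ times (3.1) completes the proof. ∎

### B. Fannes' inequality in trace norm

**Theorem 1** (Trace-norm bound). *Let $0\le A,B\le1$, with $A-B$ of trace class and $T(A,B)\le e^{-2}$. Then*

$$\|\eta(A)-\eta(B)\|_1\le\operatorname{Tr}\eta(|A-B|).$$

*The threshold $e^{-2}$ cannot be increased, even for $2\times2$ matrices.*

*Proof.* Suppose first that the dimension is finite. Let $\Delta=A-B$ and $C=B+\Delta_+=A+\Delta_-$. We pass from $B$ to $C$, and from $A$ to $C$, by adding the rank-one spectral components $\gamma xx^*$ of $\Delta_\pm$ one at a time.

Each component is added to an operator of norm at most $1+r$, where $r=e^{-2}-\gamma\geq0$. Since $\log(1/\gamma)=2-\log(1-e^2r)\ge2+e^2r$,

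$$L(1+r,\gamma)\ge\frac{2+e^2r}{1-\gamma+r}\ge\frac2{1-\gamma}.$$

By (3.3) with $j=2$, this step changes $\eta$ by at most $\eta(\gamma)$ in trace norm. Summing over the steps proves the inequality.

In infinite dimensions, compress $A$ and $B$ by finite-rank projections increasing to the identity. This does not increase the eigenvalues of $\Delta_\pm$, and $\eta$ is increasing on $[0,e^{-2}]$. The entropy operators of the compressions converge strongly, and the trace norm is lower semicontinuous under strong limits.

To see that the threshold is optimal, fix $\gamma\in(e^{-2},1)$ and let $\tau\downarrow0$. Put $A=\operatorname{diag}(1,\gamma-\tau)$ and $B=(1-\tau)uu^*$, where the unit vector $u$ satisfies $(1-\tau)\langle u,A^{-1}u\rangle=1$. Then $|u_2|^2=O(\tau)$, and $A-B$ is positive with rank one and trace $\gamma$. With $a=\eta(\gamma-\tau)$ and $b=\eta(1-\tau)$,

$$\|\eta(A)-\eta(B)\|_1=\sqrt{(a+b)^2-4ab|u_2|^2}=\eta(\gamma)+(2+\log\gamma)\tau+O(\tau^2).$$

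This exceeds $\eta(\gamma)$ for small $\tau$. ∎

**Corollary III.2.** *Let $\rho,\sigma$ be states with $0<\varepsilon=T(\rho,\sigma)\le e^{-2}$. In dimension $d$,*

$$\|\eta(\rho)-\eta(\sigma)\|_1\le2\varepsilon\log d+\eta(2\varepsilon).$$

*If instead both states have mean energy at most $E$, then*

$$\|\eta(\rho)-\eta(\sigma)\|_1\le2\varepsilon F(E/\varepsilon)+2\eta(\varepsilon).$$

*Proof.* The first bound follows from the concavity of $\eta$. For the second, the ordered eigenvalues of $(\rho-\sigma)_\pm/\varepsilon$ form probability vectors of mean energy at most $E/\varepsilon$. ∎

*Remark 1.* The bounds of Fannes and Winter carry a leading factor $2$, which (1.1) and (1.2) remove. In trace norm this factor is necessary. Let $\rho$ and $\sigma$ share the weight $1-\varepsilon$ on one vector, and place their remaining weights on disjoint sets of levels.

For odd $d$, uniform weights give $2\varepsilon\log(d-1)+\eta(2\varepsilon)$. For $\hat N$ and $\varepsilon\le E/2$, identical geometric weights on the levels $2,4,\dots$ and $1,3,\dots$ give $2\eta(\varepsilon)+Eh(2\varepsilon/E)$. This value and our upper bound both equal $2\varepsilon\log(E/\varepsilon^2)+O(\varepsilon)$.

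### C. Audenaert's inequality for the entropy operator

At larger distances we need a one-sided estimate.

**Proposition III.3.** *Let $A,B\ge0$ be matrices, let $\Delta=A-B$, and let $\delta_0\ge\delta_1\ge\cdots$ be the eigenvalues of $\Delta_+$. If $\delta_0\le1/2$ and $\|A\|+\operatorname{Tr}\Delta_-<1$, then*

$$\operatorname{Tr}(\eta(A)-\eta(B))_+\le\sum_k\Big[\eta(\delta_k)+\tfrac14(3\delta_k-1)_+^2\Big]-\|A\|\log(1-\operatorname{Tr}\Delta_-).$$

*Proof.* The operator $C=A+\Delta_-=B+\Delta_+$ has norm less than $1$. By (3.2), $\operatorname{Tr}(\eta(A)-\eta(C))_+$ is at most $-\|A\|\log(1-\operatorname{Tr}\Delta_-)$.

We pass from $B$ to $C$ by steps $B'\to B'+\gamma xx^*$ with $\gamma=\delta_k$. Since $\gamma xx^*\le1-B'$, we have $\langle x,(1-B')^{-1}x\rangle\le1/\gamma$. Equivalently,

$$\langle x,B'(1-B')^{-1}x\rangle\le(1-\gamma)/\gamma.$$

For $0<b<1$,

$$\frac1{1-\gamma}-L(b,\gamma)\le\frac{b+3\gamma-2}{(1-\gamma)(b+\gamma)}\le\frac{(3\gamma-1)_+^2}{4(1-\gamma)(1-b)}.$$

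Indeed, if the middle term is positive, then $\gamma>1/3$ and $b+\gamma>2-2\gamma\ge1$, while $(1-b)(b+3\gamma-2)\le(3\gamma-1)^2/4$.

By (3.3) with $j=1$, the step therefore contributes at most $\eta(\gamma)+\frac14(3\gamma-1)_+^2$. ∎

**Theorem 2** (Dimension-constrained bound). *Let $\rho,\sigma$ be states in dimension $d\ge2$ with $T(\rho,\sigma)\le\varepsilon\le1-1/d$. Then*

$$T(\eta(\rho),\eta(\sigma))\le h(\varepsilon)+\varepsilon\log(d-1).$$

*The inequality is tight for every such $d$ and $\varepsilon$.*

*Proof.* By symmetry it suffices to bound $\operatorname{Tr}D_+$, where $D=\eta(\rho)-\eta(\sigma)$. The bound increases with $\varepsilon$, so we may take $\varepsilon=T(\rho,\sigma)>0$. If $p_0\ge1-\varepsilon$, then $\operatorname{Tr}D_+\le S(\rho)$ and Fano's inequality gives the claim.

Let $p_0<1-\varepsilon$. The eigenvalues $\delta_k$ of $(\rho-\sigma)_+$ sum to $\varepsilon$, and $\delta_0\le\min\{p_0,\varepsilon\}\le1/2$. As $\varepsilon<1-\delta_0$, only $\delta_0$ can exceed $1/3$. Proposition III.3 gives

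$$\operatorname{Tr}D_+\le h(\varepsilon)+\varepsilon H(\delta/\varepsilon)+\tfrac14(3\delta_0-1)_+^2. \tag{3.4}$$

Let $\pi$ be any probability vector with $\pi_0\le1/2$. If $\delta_0>1/3$, then $\delta_0/\varepsilon>1/2$, and Pinsker's inequality gives

$$\sum_k\delta_k\log\frac{\delta_k}{\varepsilon \pi_k}\ge\frac{(2\delta_0-\varepsilon)^2}{2\varepsilon}\ge\frac{(3\delta_0-1)^2}2.$$

The left-hand side is non-negative in any case, so (3.4) implies

$$\operatorname{Tr}D_+\le h(\varepsilon)-\sum_k\delta_k\log \pi_k. \tag{3.5}$$

At most $d-1$ of the $\delta_k$ are non-zero. For $d\ge3$, the claim follows by taking $\pi$ uniform on the first $d-1$ indices.

For $d=2$ and $\varepsilon\le1/3$, the claim is (3.4). For $d=2$ and $\varepsilon>1/3$, there are two possibilities. If $D\ge0$, then (1.1) applies. Otherwise $D$ has at most one positive eigenvalue, and $\operatorname{Tr}D_+\le1/e<h(1/3)\le h(\varepsilon)$.

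Equality holds for $\rho=\operatorname{diag}(1-\varepsilon,\frac\varepsilon{d-1},\dots,\frac\varepsilon{d-1})$ and $\sigma=\operatorname{diag}(1,0,\dots,0)$. ∎

*Remark 2.* The scalar bound (1.1) has an analogue for every continuous concave function [16]. Theorem 2 has no such analogue, even up to a constant factor.

Take the concave function $f(x)=1/d+(1-2/d)x-|x-1/d|$, which vanishes at $0$ and $1$. Mirsky's inequality gives $|\operatorname{Tr}f(\rho)-\operatorname{Tr}f(\sigma)|\le2T(\rho,\sigma)$. On the other hand, the ratio $\||A|-|B|\|_1/\|A-B\|_1$ is unbounded over self-adjoint matrices of all sizes [15]. Hence $T(f(\rho),f(\sigma))/T(\rho,\sigma)$ is unbounded for the states $\rho=1/d+\tau(A\oplus-A)$ and $\sigma=1/d+\tau(B\oplus-B)$, with $\tau$ small.

### D. Energy-constrained states

The argument above bounds $\delta_k$ by $p_k$, and so lets the difference of the states occupy the ground level. The tight energy-constrained bound requires us to exclude that level.

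Call a probability vector $y$ *admissible* if $y_0\ge1-\varepsilon$ and $y_k\le p_k$ for all $k\ge1$. Define

$$\Phi_\rho(\varepsilon):=\sup\{H(y):y\text{ admissible}\}.$$

This is the quantity that appears in Fano's inequality with a fixed marginal [13].

**Theorem 3** (Fano-type bound). *Let $0<\varepsilon\le1/20$ or $1-e^{-2}\le\varepsilon\le1$. For all states with $T(\rho,\sigma)\le\varepsilon$,*

$$\operatorname{Tr}(\eta(\rho)-\eta(\sigma))_+\le\Phi_\rho(\varepsilon).$$

Before the proof, we describe the elimination step. Let the dimension be finite, and put $\Delta=\rho-\sigma$ and $p=p_0$. Assume $0<\varepsilon=T(\rho,\sigma)<p$. Let $v$ be a unit vector with $\rho v=pv$, and let $Q=1-vv^*$. Define

$$q=\langle v,\sigma v\rangle,\quad g=q-p,\quad\ell=-\log q,\quad w=Q\sigma v,\quad\alpha=\langle v,\Delta_+v\rangle,$$

$$R=Q\rho Q,\qquad\Sigma=Q\sigma Q-ww^*/q.$$

Thus $|g|\le\varepsilon$, and $\Sigma\ge0$ is the Schur complement of $\sigma$ on $v^\perp$. The following lemma is proved in the appendix.

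**Lemma III.4.** *In this setting:*

(a) $\|w\|^2\le2\varepsilon\alpha+g(\varepsilon-g)$;

(b) $\operatorname{Tr}(R-\Sigma)_-\le\varepsilon-g-\alpha\le\varepsilon$ *and* $\operatorname{Tr}(R-\Sigma)_+\le\varepsilon-(1-\varepsilon/p)\alpha$;

(c) $\operatorname{Tr}\big(\eta(p)vv^*+\eta(\Sigma)-\eta(\sigma)\big)_+\le(\eta(p)-\eta(q))_++\max\{\ell,\sqrt\ell\}\,\|w\|+2\|w\|^2/q$.

*Proof of Theorem 3.* By Lemma II.2 we may work in finite dimensions. Let $D=\eta(\rho)-\eta(\sigma)$. If $p\ge1-\varepsilon$, the spectrum of $\rho$ is admissible, and $\operatorname{Tr}D_+\le S(\rho)\le\Phi_\rho(\varepsilon)$.

So assume $p<1-\varepsilon$. Then $\sum_{k\ge1}p_k>\varepsilon$. Consequently, any numbers $0\le\gamma_k\le p_k$ ($k\ge1$) with sum at most $\varepsilon$ can be increased to the entries $y_k$ of an admissible vector with $y_0=1-\varepsilon$. We call such a vector a *completion*.

*Case 1: $\varepsilon\ge1-e^{-2}$.* Obtain $\sigma'$ from $\sigma$ by replacing one largest eigenvalue by $0$. Then $\eta(\sigma')\le\eta(\sigma)$ and $\|\sigma'\|\le1/2$.

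Let $\Gamma=\rho-\sigma'$, and let $\gamma_0\ge\gamma_1\ge\cdots$ be the eigenvalues of $\Gamma_+$. We have $\gamma_k\le p_k$. Since $\Gamma$ is a rank-one perturbation of $\rho-\sigma$, interlacing gives $\sum_{k\ge1}\gamma_k\le\varepsilon$.

Put $C=\rho+\Gamma_-=\sigma'+\Gamma_+$. As $\|\Gamma_-\|\le1/2$, we have $\|C\|<1$. Apply Proposition III.3 to the pair $(C,\sigma')$, and apply (3.1) to $\rho$ and $\Gamma_-$. With $P_\pm$ the support projections of $\Gamma_\pm$,

$$\operatorname{Tr}D_+\le\sum_{k\ge0}\eta(\gamma_k)+\operatorname{Tr}P_-\rho\le\sum_{k\ge0}\eta(\gamma_k)+1-\sum_{k\ge0}\gamma_k,$$

where the last step uses $\operatorname{Tr}P_+\rho\ge\operatorname{Tr}\Gamma_+$. A completion $y$ satisfies $\gamma_k\le y_k\le e^{-2}$ for all $k\ge0$. Since $\eta'\ge1$ on $(0,e^{-2}]$, the right-hand side is at most $H(y)$.

In the remaining cases $\varepsilon\le1/20$. As $\Phi_\rho$ is non-decreasing, we may take $\varepsilon=T(\rho,\sigma)>0$. Put $\kappa=1+\log(19/20)>0.948$. We shall use

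$$\eta(1-\varepsilon)\ge\kappa\varepsilon,\qquad-\log(1-r)\le1.03\,r\quad(0\le r\le1/20).$$

*Case 2: $\varepsilon\le1/20$ and $p\le2/5$.* Let $y_0=1-\varepsilon$ and $y_k=\min\{p_k,a\}$ for $k\geq1$, where $a\in(0,p]$ is chosen so that $\sum_{k\ge1}y_k=\varepsilon$. Since $y_k\ge ap_k/p$, we have $1+a/\varepsilon\le1/(1-p)\le5/3$.

Let $\delta_k$ be the eigenvalues of $\Delta_+$. The log-sum inequality with the reference weights $(a,y_1,y_2,\dots)$ gives

$$\sum_{k\ge0}\eta(\delta_k)\le\varepsilon\log\tfrac53-\varepsilon\log a+\sum_{k\ge1}\delta_k\log\frac a{y_k}\le\varepsilon\log\tfrac53+\sum_{k\ge1}\eta(y_k).$$

The second step uses that $\delta_k\le p_k=y_k$ whenever $y_k<a$. By Proposition III.3,

$$\operatorname{Tr}D_+\le\sum_{k\ge1}\eta(y_k)+\big(\log\tfrac53+0.412\big)\varepsilon\le H(y),$$

because $\log\frac53+0.412<0.923<\kappa$.

*Case 3: $\varepsilon\le1/20$ and $p>2/5$.* We split

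$$D=[\eta(R)-\eta(\Sigma)]+[\eta(p)vv^*+\eta(\Sigma)-\eta(\sigma)].$$

The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $(R-\Sigma)_+$ on $v^\perp$ satisfy $\gamma_k\le p_k$, and $\|R\|\le1/2$. Proposition III.3 and Lemma III.4(b) give

$$\operatorname{Tr}(\eta(R)-\eta(\Sigma))_+\le\sum_{k\ge1}\eta(\gamma_k)+0.515(\varepsilon-g-\alpha).$$

By (b), a completion adds mass at least $7\alpha/8$ to the $\gamma_k$. Since $\eta'\ge\log20-1>1.99$ on $(0,1/20]$,

$$\sum_{k\ge1}\eta(\gamma_k)\le\Phi_\rho(\varepsilon)-\eta(1-\varepsilon)-1.74\,\alpha.$$

Put $x=1-g/\varepsilon$ and $W=\|w\|/\varepsilon$. Adding (c), we find $\operatorname{Tr}D_+\le\Phi_\rho(\varepsilon)+\varepsilon J$, where

$$J=\frac{(\eta(p)-\eta(q))_+-\eta(1-\varepsilon)}\varepsilon+0.515\,x-\frac98\cdot\frac{2\alpha}\varepsilon+\max\{\ell,\sqrt\ell\}W+\frac{W^2}{10q}.$$

By (a),

$$2\alpha/\varepsilon\ge\max\{0,\;W^2-x(1-x)\}. \tag{3.6}$$

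It remains to show that $J\le0$.

Suppose first that $g\ge0$. Then $0\le x\le1$ and $\ell\le\log\frac52<1$. Using $q-r\le q(1-r)$,

$$0\le\eta(p)-\eta(q)=\int_0^g(1+\log(q-r))\,dr\le\eta(1-g)-\ell g\le\eta(1-\varepsilon)-\kappa(\varepsilon-g)-\ell g.$$

Let $m=\ell+3/7$. Then $5m/6\le9/8$, so (3.6) gives

$$\frac98\cdot\frac{2\alpha}\varepsilon\ge\frac{5m}6W^2-mx(1-x).$$

Moreover $1/(10q)=e^\ell/10\le m/4$. This holds at $\ell=0$ and at $\ell=\log\frac52$, and hence in between by convexity. As $\kappa-0.515>3/7$, we obtain

$$J\le-\Big[\frac37x^2+\ell(1-x)^2\Big]+\Big[\sqrt\ell\,W-\frac{7m}{12}W^2\Big].$$

The first bracket is at least $3\ell/(7m)$ and the second is at most $3\ell/(7m)$. Thus $J\le0$.

Suppose now that $g<0$. Then $x>1$, $0.35<q<p$ and $\ell<1.05$. Since $\eta(0.35)>0.367>\eta(0.4)\ge\eta(p)$, concavity gives $\eta(q)\ge\eta(p)$. By (3.6), $2\alpha/\varepsilon\ge W^2+x-1$. Hence

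$$J\le-\kappa+0.515\,x-\tfrac98(W^2+x-1)+1.05\,W+\tfrac27W^2\le-\tfrac37+1.05\,W-0.83\,W^2<0.\qquad∎$$

**Theorem 4** (Energy-constrained bound). *Let $\hat H$ satisfy the Gibbs hypothesis and have ground state energy $0$. Let $E>0$, and let $\rho,\sigma$ be states of mean energy at most $E$ with $T(\rho,\sigma)\le\varepsilon$.*

(i) *If $0<\varepsilon\le1/20$ or $1-e^{-2}\le\varepsilon\le1$, then*

$$T(\eta(\rho),\eta(\sigma))\le\Omega(\varepsilon,E),$$

*and this is tight for every such $\hat H$, $E$ and $\varepsilon$. In particular, for $\hat H=\hat N$ and $\varepsilon\le\min\{1/20,E/(E+1)\}$, the optimal bound is $h(\varepsilon)+Eh(\varepsilon/E)$.*

(ii) *If $\hat H=\hat N$, then for all $0<\varepsilon\le E/(E+1)$,*

$$T(\eta(\rho),\eta(\sigma))\le h(\varepsilon)+(E+\varepsilon)\,h\Big(\frac\varepsilon{E+\varepsilon}\Big).$$

*Proof.* (i) Place an admissible vector $y$ on the eigenbasis of $\hat H$. The resulting state has energy at most $\sum_kE_kp_k\le E$, and it lies within distance $\varepsilon$ of a pure ground state. Hence $H(y)\le\Omega(\varepsilon,E)$. Theorem 3, applied to $(\rho,\sigma)$ and to $(\sigma,\rho)$, gives the bound. It is tight because $T(\eta(\rho),\eta(\sigma))\ge|S(\rho)-S(\sigma)|$.

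(ii) We bound $\operatorname{Tr}D_+$ using only $\sum_kkp_k\le E$, so Lemma II.2 reduces the claim to finite dimensions. The bound increases on the stated interval, so we may take $\varepsilon=T(\rho,\sigma)>0$.

If $p_0\ge1-\varepsilon$, apply (1.2) to $\operatorname{diag}(p_k)$ and the vacuum. This gives $\operatorname{Tr}D_+\le S(\rho)\le h(\varepsilon)+Eh(\varepsilon/E)$, which suffices because the right-hand side increases with $E$.

Otherwise $E\ge1-p_0>\varepsilon$, and the geometric distribution $\pi$ of mean $E/\varepsilon$ has $\pi_0<1/2$. Now (3.5) and $\sum_kk\delta_k\le E$ give

$$\operatorname{Tr}D_+\le h(\varepsilon)+\varepsilon\log(1+E/\varepsilon)+E\log(1+\varepsilon/E),$$

which is the claim. ∎

*Remark 3.* Since $\operatorname{Tr}D_+=S(\rho)-S(\sigma)+\operatorname{Tr}D_-$, Theorems 2 and 4(i) add a remainder term to the optimal scalar inequalities. Under their hypotheses, suppose that $S(\rho)-S(\sigma)$ comes within $\tau$ of the bound. Then $\eta(\sigma)\le\eta(\rho)+N$ for an operator $N\ge0$ with $\operatorname{Tr}N\le\tau$.

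## IV. Conclusion and open questions

**Conclusion.** In generalized trace distance, the entropy operator has exactly the modulus of continuity of its trace. We proved this in dimension $d$ for $\varepsilon\le1-1/d$, and under energy constraints for $\varepsilon\le1/20$ and $\varepsilon\ge1-e^{-2}$. In trace norm, for $\varepsilon\le e^{-2}$, the correct leading terms are those of Fannes and, for the number operator, of Winter.

**Future directions.**

1. Does Theorem 3 hold for $1/20<\varepsilon<1-e^{-2}$? We expect so, but our estimates do not cover this range.
2. What is the exact trace-norm modulus under an energy constraint? For $\hat N$, Corollary III.2 and Remark 1 leave a gap of order $\varepsilon$.
3. Which concave functions satisfy the analogue of Theorem 2? Remark 2 shows that some condition is needed. The functions $(x^\alpha-x)/(1-\alpha)$ behind the Tsallis entropies are natural candidates.

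## Appendix: Proof of Lemma III.4

(a) We have $\Delta v=-gv-w$ and $\langle v,\Delta_-v\rangle=\alpha+g$. Since $\Delta^2\le\varepsilon|\Delta|$, it follows that $g^2+\|w\|^2\le\varepsilon(2\alpha+g)$.

For the other two parts, put $\xi=w/\sqrt q$ and $\phi=\sqrt q\,v+\xi$. Then $\sigma=\Sigma+\phi\phi^*$.

(b) Let $\Gamma=R-\Sigma=Q\Delta Q+\xi\xi^*$. Then $\Gamma\ge-Q\Delta_-Q$, and $\operatorname{Tr}Q\Delta_-Q=\varepsilon-g-\alpha\le\varepsilon$. This proves the first claim.

Let $V=Q+\sqrt{\varepsilon/p}\,vv^*$. For $y\perp v$, choose the scalar $c$ so that $V(y+cv)\perp\phi$. The map $y\mapsto\tilde y=y+cv$ is linear and injective, and

$$\langle\tilde y,V\Delta V\tilde y\rangle=\langle y,\Gamma y\rangle+\varepsilon|c|^2,\qquad\|\tilde y\|^2=\|y\|^2+|c|^2.$$

As $V\Delta V\le\varepsilon$, this shows first that $\Gamma\le\varepsilon$. It then shows that if the quadratic form of $\Gamma$ is at least $\gamma$ on a subspace, so is that of $V\Delta V$ on a subspace of the same dimension. By the min–max principle,

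$$\operatorname{Tr}\Gamma_+\le\operatorname{Tr}(V\Delta V)_+\le\operatorname{Tr}V\Delta_+V=\varepsilon-(1-\varepsilon/p)\alpha.$$

(c) Let $q'=\|\phi\|^2=q+\|\xi\|^2$, so that $\operatorname{Tr}\Sigma=1-q'$. Apply (2.2) with $B=\Sigma$ and $X=\phi$, and drop $K_t\ge0$. With $z_t=\Sigma(\Sigma+t)^{-1}\xi$,

$$\eta(\sigma)-\eta(\Sigma)\ge G:=\int_0^\infty\Big[\frac{(\phi-z_t)(\phi-z_t)^*}{t+q'}-\frac{\phi\phi^*}{1+t}\Big]dt.$$

We bound $\operatorname{Tr}(\eta(p)vv^*-G)_+$ by the sum of the contributions of three blocks.

*The $vv$ entry.* It equals $\eta(p)+q\log q'$, which is at most $\eta(p)-\eta(q)+\|\xi\|^2$.

*The off-diagonal part.* It contributes $\|QGv\|$. We have $QGv=\psi(\Sigma,q')w$, where

$$\psi(y,s)=\int_0^\infty\Big[\frac t{(y+t)(s+t)}-\frac1{1+t}\Big]dt$$

decreases in both variables. Each eigenvalue $y$ of $\Sigma$ satisfies $y\le1-q\le\ell$. Hence

$$-\sqrt\ell\le-\sqrt y\le-yL(y,1)=\psi(y,1)\le\psi(y,q')\le\psi(0,q)=\ell.$$

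The contribution is therefore at most $\max\{\ell,\sqrt\ell\}\|w\|$.

*The block on $v^\perp$.* If $q'=1$, then $\Sigma=0$ and $QGQ=0$. Otherwise, (2.1) with $P=t+q'$ and $P'=1-q'$ gives

$$-QGQ\le\frac1{1-q'}\int_0^\infty z_tz_t^*\,dt.$$

The right-hand side has trace $\langle\xi,\Sigma\xi\rangle/(1-q')\le\|\xi\|^2$.

Adding the three contributions and using $\|\xi\|^2=\|w\|^2/q$ proves (c). ∎
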